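# Three Batches Attain the Minimax Rate of Convergence to the Generalized Neyman Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subjects with covariates arrive one at a time and are assigned to treatment or control. Li, Simchi-Levi and Zhao (2024) showed that $O(\log n)$ batches bring the variance of an unbiased treatment effect estimator within a factor $1+\widetilde O(n^{-\min(\alpha,\beta)})$ of the generalized Neyman bound, where $\alpha$ and $\beta$ are the regression exponents of the means and standard deviations. They conjectured that this rate is optimal. We first obtain the same rate with three batches, under their assumptions. We then determine the minimax rate for $s$-Hölder means and $t$-Hölder standard deviations in dimension $d$. It is $n^{-\min\{2s/d,\,2t/(2t+d)\}}$, with no logarithmic factor, which is polynomially faster than the conjectured rate exactly when $s<t$. A sequential three-batch design attains it with an exactly unbiased estimator and no overlap condition. The lower bound covers all adaptive designs and all unbiased estimators, and also all biased estimators when $s<t+d/2$.

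## 1. Introduction

### 1.1. Background

A randomized experiment usually has a fixed number of subjects, and each one is expensive. Consider a drug whose effect is erratic in older patients and predictable in younger ones. A trial learns more if it sends a larger share of the older patients to the drug. In general, each arm should be sampled in proportion to its conditional standard deviation (Neyman 1934, Hahn et al. 2011). The resulting variance $V^*$ is the generalized Neyman bound. An experimenter who does not know the outcome model must learn it during the trial, which raises the following question.

*How close to $V^*$ can an experiment with $n$ subjects come, and how often must it stop to examine the outcomes?*

Li, Simchi-Levi and Zhao (2024), henceforth LSZ, gave a finite-sample answer. Suppose that the means and standard deviations can be learned from $m$ observations with squared errors of about $m^{-\alpha}$ and $m^{-\beta}$. Their main result (Theorem 3) is a $K$-batch design with an unbiased estimator satisfying

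$$\frac{\operatorname{Var}(\hat\tau)}{V^*}-1=\widetilde O\big(n^{-\alpha}+Kn^{-1+1/S_K}\big),\qquad S_K=1+\beta+\dots+\beta^{K-1}.\tag{1}$$

With $K$ of order $\log n$, this is $\widetilde O(n^{-\min(\alpha,\beta)})$. LSZ conjecture that this rate is optimal and leave the lower bound open. We improve both the number of batches and the rate.

**Theorem (Informal).** *Three batches attain $\widetilde O(n^{-\min(\alpha,\beta)})$ with arbitrary regression oracles. For $s$-Hölder means and $t$-Hölder standard deviations on $[0,1]^d$, the minimax value of $\operatorname{Var}(\hat\tau)/V^*-1$ over all designs and unbiased estimators has exact order $n^{-\rho}$, where*

$$\rho=\min\Big\{\frac{2s}{d},\ \frac{2t}{2t+d}\Big\}.\tag{2}$$

*Three batches attain this order as well.*

In the Hölder model, the oracle exponents are at best $\alpha=2s/(2s+d)$ and $\beta=2t/(2t+d)$, the classical nonparametric exponents (Stone 1982). The conjecture is therefore true for $s\ge t$ and false for $s<t$. For example, take Lipschitz means in two dimensions. The bound (1) is never better than $n^{-1/2}$, while the minimax rate is $n^{-t/(t+1)}$, which is nearly $1/n$ for smooth variances.

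Section 2 sets up the problem. Section 3 treats arbitrary oracles as a warm-up, and Section 4 gives the minimax rate. Sections 5 and 6 discuss open questions and conclude. Proofs are in the appendix.

### 1.2. Literature Review

**Adaptive experimental design.** First-order efficiency is studied by Hahn et al. (2011), Kato et al. (2020) and Armstrong (2022). Zhao (2023), Dai et al. (2023) and Neopane et al. (2024) give regret bounds without covariates. Using a later batch to correct the pooled propensity is due to Hahn et al. (2011), and Li and Owen (2023) develop its first-order theory for continuous covariates. Our three stages also echo the triple sampling of Hall (1981).

The closest successor to LSZ is Li and Simchi-Levi (2026), who treat general estimands with logarithmically many batches and propensities bounded away from zero. For linear functionals, they report a second-order rate for regression adjustment and a lower bound matching it up to logarithms. They also show that online balancing reaches the efficiency bound. We therefore do not claim the first second-order lower bound with covariates. Our Theorem 2 shows, however, that the sharpness of regression rates does not extend to Hölder models with $s<t$.

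**Covariate balancing.** Cytrynbaum (2026), building on Harshaw et al. (2024), identifies $n^{-2s/d}$ as the rate of covariate balance for $s\le d/2$, up to logarithms when $s>1$. In that work all covariates are seen in advance, the propensity is $1/2$, and the estimator is unadjusted. We attain this rate sequentially, with a learned propensity and without logarithms. We also show that neither outcome adaptivity nor a different estimator improves it.

Our rounding step adapts the Gaussian fixed point walk of Liu et al. (2022), including their idea of rerunning it on undecided items. Aden-Ali (2026) uses a Metropolis form of that walk. Dyadic features for online balance appear in Dwivedi et al. (2019).

**Variance function estimation.** We need only the squared-residual method of Hall and Carroll (1989) and Fan and Yao (1998). A rough mean slows this method, but by less than the term $n^{-2s/d}$ that is unavoidable anyway.

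### 1.3. Technical Difficulties and Methodology Contribution

**An exact formula for the regret.** Under any design, the excess variance of an unbiased estimator equals its squared distance from one fixed oracle statistic. This removes all cross terms from the upper bound and turns the lower bound into a prediction problem. LSZ compute a related Cramér–Rao residual at the design's average propensity. Evaluating it at the Neyman propensity makes the benchmark independent of the design.

**Offsetting a large pilot.** Learning the variances at the full rate from one pilot takes a constant fraction of the subjects, all assigned with the wrong propensity. Correcting the pooled propensity on average leaves an error of order $n^{-\alpha}$, because the pilot and the last batch have different empirical covariate distributions. Our main new tool cancels the pilot's *realized* covariates online, with bounded weights and exactly zero bias.

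**Lower bounds for arbitrary estimators.** We bound the posterior variance of the oracle statistic under two priors, one for each term of (2). Keeping the remainder in the van Trees inequality extends the argument to biased estimators.

## 2. Problem Formulation

The triples $(X_i,Y_i(1),Y_i(0))$, $i\le n$, are i.i.d. with law $P$. The assignment $W_i\in\{0,1\}$ may depend on $X_i$, the earlier data and independent randomization. The outcome is $Y_i=Y_i(W_i)$. A design has $K$ *batches* if time is cut into $K$ predetermined intervals and each assignment uses outcomes from earlier intervals only.

Let $\mu_w(x)$ and $\sigma_w(x)$ be the conditional mean and standard deviation of $Y(w)$. Put $\tau(x)=\mu_1(x)-\mu_0(x)$ and $\tau=\mathbb E\tau(X)$. The Neyman propensities, the generalized Neyman bound and the *regret* are

$$e_w^*=\frac{\sigma_w}{\sigma_1+\sigma_0},\qquad V^*=\frac{\mathbb E(\sigma_1(X)+\sigma_0(X))^2+\operatorname{Var}\tau(X)}{n},\qquad R_n=\frac{\mathbb E(\hat\tau-\tau)^2}{V^*}-1.$$

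An estimator is *universally unbiased* if $\mathbb E\hat\tau=\tau$ for every $P$ with bounded conditional second moments.

**Assumption 1.** For a known $L\ge3$ and unknown scales $\lambda_1,\lambda_0>0$, we have $\lambda_w\le\sigma_w\le L\lambda_w$ and $|\mu_w|\le L\lambda_w$.

The ratio $\lambda_1/\lambda_0$ is unrestricted, so there is no overlap condition. LSZ assume bounded means and Lipschitz standard deviations bounded below on a compact set. This implies Assumption 1 with $\lambda_w=\inf\sigma_w$.

We write $\Lambda=\lambda_1+\lambda_0$, so that $V^*\ge\Lambda^2/n$. Positive constants $c,C$ depend only on $(L,\beta)$ in Section 3 and only on $(L,d,s,t)$ in Section 4.

## 3. A Warm-up: Three Batches with Arbitrary Regression Oracles

### 3.1. An Exact Formula for the Regret

On the data actually collected, define

$$\hat\tau^*=\frac1n\sum_{i=1}^n\psi_i^*,\qquad \psi_i^*=\tau(X_i)+(2W_i-1)\frac{Y_i-\mu_{W_i}(X_i)}{e^*_{W_i}(X_i)}.$$

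The weights use $e^*$ whether or not the design does.

**Lemma 1.** *Under Assumption 1, every design and every universally unbiased estimator satisfy*
$$\operatorname{Var}(\hat\tau)-V^*=\mathbb E(\hat\tau-\hat\tau^*)^2.$$

### 3.2. The Three-Batch Experiment and Its Guarantee

**Assumption 2.** There are $A\ge1$ and $\alpha,\beta\in(0,1]$ with the following property. From $1\le m\le n$ i.i.d. copies of $(X,Y(w))$, oracles return functions $\hat\sigma_w$ and $\hat\mu_w$, the latter bounded by a deterministic constant. For an independent $X$,

- (a) $\mathbb E\min\{(\hat\sigma_w(X)-\sigma_w(X))^2,\lambda_w^2\}\le A\lambda_w^2m^{-\beta}$;
- (b) $\mathbb E(\hat\mu_w(X)-\mu_w(X))^2\le A\lambda_w^2m^{-\alpha}$.

The oracles of LSZ satisfy this with $A=O(\log n)$. It suffices to clip $\hat\mu_w$ to the known range of the means, and to return zero below their minimum sample size of order $\log n$.

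**Algorithm 1 (Three-batch experiment).** Put $k_0=\lceil(16A)^{1/\beta}\rceil$, $n_1=2(k_0+1)\lceil32\log n\rceil$ and $M=\lfloor n/(320L^2)\rfloor$. Assume $n_1\le n/2$ and $M\ge1$.

1. *Learn the scales.* Assign $\lceil32\log n\rceil$ groups of $k_0+1$ subjects to each arm. In each group, fit $\hat\sigma_w$ on $k_0$ subjects and evaluate it at the remaining covariate. Let $\hat\lambda_w$ be the median of these values, replaced by $1$ if it is not positive. Set
$$\delta=\frac{\hat\lambda_1+\hat\lambda_0}{n},\qquad p_w=\frac{\hat\lambda_w+\delta}{\hat\lambda_1+\hat\lambda_0+2\delta}.$$

2. *Run the pilots.* Form two folds of $M$ subjects. In each, assign $\lfloor Mp_w\rfloor$ randomly chosen subjects to an arm with smallest $p_w$, and the rest to the other arm. Call the counts $m_1,m_0$. Fit the oracles in each fold, with output zero if $m_w=0$. Clip $\hat\sigma_w$ to $[\hat\lambda_w/(2L),2L\hat\lambda_w]$ to get $\bar\sigma_w$. Set
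$$\tilde\sigma_w=\bar\sigma_w+\delta,\qquad \hat e_w=\frac{\tilde\sigma_w}{\tilde\sigma_1+\tilde\sigma_0}.$$

3. *Offset the pilots.* Divide the remaining subjects as evenly as possible between the folds. From now on, each fold $G$ uses the functions $\hat e_w,\hat\mu_w$ fitted on the **other** fold. If $G$ receives $N$ new subjects, set $\omega_i^w=m_w/N$ and treat them independently with probabilities
$$\pi_i=\hat e_1(X_i)-\omega_i^1\hat e_0(X_i)+\omega_i^0\hat e_1(X_i).\tag{3}$$

4. *Estimate.* Using $\hat e_w=1/2$ and $\hat\mu_w=0$ for batch 1, return
$$\hat\tau=\frac1n\sum_{i=1}^n\psi_i,\qquad \psi_i=\hat\mu_1(X_i)-\hat\mu_0(X_i)+(2W_i-1)\frac{Y_i-\hat\mu_{W_i}(X_i)}{\hat e_{W_i}(X_i)}.$$

A pilot subject is thus weighted by the pooled propensity of its fold, which is chosen after that subject has been treated. Cross-fitting (Chernozhukov et al. 2018) keeps this weight independent of the subject's outcome.

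By construction, $N\ge n/5$ and

$$p_w\ge\frac1{n+2},\qquad \hat e_w\ge\frac{p_w}{4L^2},\qquad Mp_w-1\le m_w\le2Mp_w.\tag{4}$$

Hence any weights with $|\omega_i^w|\le4m_w/N$ satisfy $|\omega_i^w|\le\hat e_w/2$. They give $|\pi_i-\hat e_1|\le\hat e_1\hat e_0$, so (3) is a probability.

Let $\mathcal H_G$ be generated by batch 1, the other fold's pilot data, and the pilot assignments in $G$. Define the imbalance of fold $G$, over batches 2 and 3 together, and the function that needs to be balanced:

$$B_G(g)=\sum_{i\in G}(W_i-\hat e_1(X_i))g(X_i),\qquad f_G=\sum_{w}\frac{\mu_w-\hat\mu_w}{\hat e_w}.$$

The next lemma allows other assignment rules in step 3, which we need in Section 4.

**Lemma 2.** *Suppose that, given $\mathcal H_G$, the assignments in each fold $G$ use only that fold's covariates and independent randomization. Suppose also that $\mathbb E[B_G(g)\mid\mathcal H_G]=0$ for every bounded $g$ and every $P$. Then $\hat\tau$ is universally unbiased. Under Assumptions 1 and 2(a),*

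$$R_n\le C\Big(\frac{n_1}{n}+An^{-\beta}+\frac{1}{n\Lambda^2}\sum_G\mathbb E B_G(f_G)^2\Big).$$

**Theorem 1.** *The estimator of Algorithm 1 is universally unbiased. Under Assumptions 1 and 2,*

$$R_n\le C\Big(An^{-\min(\alpha,\beta)}+A^{1/\beta}\frac{\log n}{n}\Big).$$

For comparison, three batches in (1) give the variance-learning exponent $(\beta+\beta^2)/(1+\beta+\beta^2)$, and no fixed $K$ gives $\beta$.

## 4. Optimal Adaptive Experiment for Smooth Outcome Models

For a function on $[0,1]^d$, let $\|g\|_r$ be the Hölder norm. It is the maximum of the sup norms of the derivatives of order less than $r$ and the $(r-\lceil r\rceil+1)$-Hölder seminorms of the derivatives of order $\lceil r\rceil-1$.

Fix $s,t>0$. The model $\mathcal P$ consists of all laws for which $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$ and, for some $\lambda_1,\lambda_0>0$,

$$\sigma_w\ge\lambda_w,\qquad \|\mu_w\|_s\le L\lambda_w,\qquad\|\sigma_w\|_t\le L\lambda_w,\qquad \mathbb E[(Y(w)-\mu_w(X))^4\mid X]\le L\sigma_w(X)^4.$$

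The density is unknown and need not be smooth. With $\rho$ as in (2), put $r=d\rho/2$. Then $r\le s$, $r<t$ and $r<d/2$.

**Lemma 3.** *On $\mathcal P$, there is an oracle satisfying Assumption 2(a) with $A=C$ and exponent $\rho$.*

### 4.1. Two Balancing Tools

By Lemma 2, it remains to reduce the imbalance. Let $G_w$ be the pilot subjects of $G$ in arm $w$, and let $G_+$ be its subjects in batch 3. Equation (3) gives

$$B_G(g)=D_1(\hat e_0g)-D_0(\hat e_1g)+\sum_{i\in G_+}(W_i-\pi_i)g(X_i),\tag{5}$$

where

$$D_w(g)=\sum_{i\in G_w}g(X_i)-\sum_{i\in G_+}\omega_i^wg(X_i).$$

We choose the weights to make $D_w$ small, and then round the $\pi_i$ so that the last sum is small.

For a cube $Q$, let $\varphi_Q$ be the vector of monomials of degree less than $r$, in coordinates that map $Q$ onto the unit cube. Scale it by a constant so that $|\varphi_Q|\le1$, and set it to zero outside $Q$. For a signed measure $\nu$, write $\nu(g)=\int g\,d\nu$.

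**Algorithm 2 (Offsetting).** The inputs are old covariates $U_1,\dots,U_m$ and a stream of $N\ge2m$ new covariates. If $m=0$, all weights are zero.

Otherwise let $J=\lceil d^{-1}\log_2m\rceil$. Iterate $a\mapsto\lfloor a/4\rfloor$ from $J$ down to zero, and list the values as $0=a_0<\dots<a_{k_*}=J$. Put $v_k=2^{da_k}$, and let $\mathcal Q_k$ be the dyadic partition with side $2^{a_k-J}$. Cut the stream into $\lfloor N/(2m)\rfloor$ blocks of $2m$ points. In each block:

1. Give weight $1$ to the first $m$ points $U_1',\dots,U_m'$, and set $\nu=\sum_i(\delta_{U_i}-\delta_{U_i'})$.
2. In phase $k=1,\dots,k_*$, process the next $\lfloor mv_k^{-1/10}/14\rfloor$ points. If a point $x$ lies in $Q\in\mathcal Q_k$, its weight $\omega$ is $\langle\nu(\varphi_Q),\varphi_Q(x)\rangle$ clipped to $[-1,1]$. Replace $\nu$ by $\nu-\omega\delta_x$.

Unused points get weight zero. The output $\omega_i$ is the weight divided by the number of blocks.

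The phases fit in a block because $\sum_{k\ge1}2^{-k/10}<14$. Step 2 is a clipped form of the randomized Kaczmarz iteration (Strohmer and Vershynin 2009). Moments that a small cube fails to cancel are passed to a much larger cube.

**Lemma 4.** *Let the old covariates and the new covariates $X_1,\dots,X_N$ be i.i.d. Put $D(g)=\sum_ig(U_i)-\sum_i\omega_ig(X_i)$. Then $|\omega_i|\le4m/N$, and $\mathbb ED(g)=0$ for every bounded $g$. If the covariate density lies in $[1/L,L]$, then*
$$\mathbb ED(g)^2\le Cm^{1-\rho}\|g\|_r^2.$$

**Algorithm 3 (Rounding).** The input is a stream $(x_i,\pi_i)$, $i\le N$, with $\pi_i\in[0,1]$. There are layers $\ell=0,1,\dots$. Put $N_\ell=N(3/4)^\ell$, and let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^N$.

If $N_\ell<1$, set $\Phi_\ell(i)=\mathbf e_i$. Otherwise put $J_\ell=\lceil d^{-1}\log_2N_\ell\rceil$, $\kappa=(d-2r)/2$ and

$$\Phi_\ell(i)=\tfrac1{\sqrt2}\Big(\mathbf e_i,\ \big(c_j\varphi_Q(x_i)\big)_{j,Q}\Big),\qquad c_j^2=(1-2^{-\kappa})2^{-\kappa(J_\ell-j)}.$$

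Here $0\le j\le J_\ell$, and $Q$ ranges over the dyadic cubes of side $2^{-j}$. Each layer keeps a state $z_\ell$, initially an independent standard Gaussian vector.

Subject $i$ starts with $q=\pi_i$ and passes through the layers in order, until $q\in\{0,1\}$. In layer $\ell$:

1. Draw $\Delta=\pm\min(q,1-q)$ with a fair sign, and put $z'=z_\ell+\Delta\Phi_\ell(i)$.
2. With probability $\min\{1,\exp((|z_\ell|^2-|z'|^2)/2)\}$, replace $(z_\ell,q)$ by $(z',q+\Delta)$.

The final value of $q$ is $W_i$.

**Lemma 5.** *For every fixed input stream, each subject visits at most four layers in expectation, $\mathbb EW_i=\pi_i$, and*
$$\mathbb E\Big(\sum_i(W_i-\pi_i)g(x_i)\Big)^2\le CN^{1-\rho}\|g\|_r^2.$$

### 4.2. The Balanced Three-Batch Experiment and Main Results

The *balanced experiment* is Algorithm 1 with the following choices.

- Use the oracle of Lemma 3, with $\rho$ in place of $\beta$, and take $\hat\mu_w=0$.
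- After clipping, replace $\bar\sigma_w$ by its $L^2(dx)$ projection onto the compact convex set $\{g:g\ge\hat\lambda_w/(2L),\ \|g\|_t\le2L\hat\lambda_w\}$.
- Obtain the weights $\omega^w_i$ in (3) from Algorithm 2, with old covariates from $G_w$ and new covariates from $G_+$.
- Obtain the assignments in $G_+$ from Algorithm 3.

Each subject is assigned on arrival. Assignments in batch 3 depend on earlier covariates in that batch, but never on its outcomes. The estimator is a plain inverse propensity weighted average.

**Theorem 2.** *The estimator of the balanced experiment is universally unbiased. For all $s,t>0$, $d\ge1$ and $n\ge C$, and every $P\in\mathcal P$,*
$$\operatorname{Var}(\hat\tau)\le(1+Cn^{-\rho})V^*.$$

No amount of further adaptivity improves this order.

**Theorem 3.** *Consider any design, even one that sees all covariates in advance and reacts to every outcome. Suppose that (i) $\hat\tau$ is unbiased on $\mathcal P$, or (ii) $\hat\tau$ is arbitrary and $s<t+d/2$. Then, for $n\ge C$,*
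$$\sup_{P\in\mathcal P}R_n\ge cn^{-\rho}.$$
*The bound already holds with uniform covariates, Gaussian outcomes and $\lambda_1=\lambda_0=1$.*

**Corollary 1.** *In the balanced experiment, $(\hat\tau-\tau)/\sqrt{V^*}$ converges in distribution to $N(0,1)$ along every sequence of laws in $\mathcal P$.*

**Remark 1.** Batch 1 serves only to find $\hat\lambda_w\in[\lambda_w/2,2L\lambda_w]$. If such numbers are known beforehand, Theorems 1 and 2 hold with two batches. One batch is not enough for unbiased estimation. Its allocation is the same for Gaussian arms with $(\sigma_1,\sigma_0)=(2,1)$ and $(1,2)$. In one of these cases, the Cramér–Rao bound is at least $10/n$, while $V^*=9/n$.

### 4.3. Why the Two Exponents Differ

The means enter $\hat\tau^*$ only through a sum of the form $\sum_i(W_i-e_1^*(X_i))g(X_i)$. A design can make this sum small without knowing $g$, and is limited only by the spacing $n^{-1/d}$ between covariates. The standard deviations multiply the outcome noise, which is not available when an assignment is made. They must be learned from noisy data, so they cost their full regression rate.

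## 5. Discussion of Potential Future Directions

**1. Unknown smoothness.** The balanced experiment uses $s$, $t$ and $L$. We have not shown that three batches can adapt to them.

**2. Biased estimators with very smooth means.** For $s\ge t+d/2$, Theorem 3 covers only unbiased estimators. Whether bias helps in that range remains open.

**3. Constants.** The tuning constants were chosen to keep the proofs short. Practical tuning and the sharp leading constant require further work.

## 6. Concluding Remarks

Two looks at the outcomes recover the rate that LSZ obtain with logarithmically many. On Hölder models, the same two looks, combined with online covariate balancing, attain the exact minimax regret $n^{-\rho}$ of unbiased estimation. This is faster than the regression rate whenever the means are rougher than the standard deviations.

## 7. Appendix

We use two elementary facts about a cube $Q$ of side $h$.

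**(F1)** $\int\varphi_Q\varphi_Q^\top dx\succeq c_0h^dI$ for a constant $c_0>0$, by rescaling to the unit cube. Hence a polynomial of degree less than $r$ that is bounded by $b$ on $Q$ equals $\langle\theta,\varphi_Q\rangle$ there, with $|\theta|\le Cb$.

**(F2)** On $Q$, a function $g$ is within $Ch^r\|g\|_r$ of its Taylor polynomial of degree $\lceil r\rceil-1$ at the center.

### 7.1. Proof of Lemma 1

Since $\sigma_w/e_w^*=\sigma_1+\sigma_0$ for both arms, the variables $\psi_i^*-\tau$ are martingale differences with conditional variance $nV^*$, whatever the design. Thus $\mathbb E\hat\tau^*=\tau$ and $\operatorname{Var}(\hat\tau^*)=V^*$. We may assume $\mathbb E\hat\tau^2<\infty$, since otherwise both sides of the lemma are infinite.

Take bounded functions $h(x)$ and $g_w(x,y)$ with $\mathbb Eh(X)=0$ and $\mathbb E[g_w(X,Y(w))\mid X]=0$. For small $\theta$, multiply the law of $X$ by $1+\theta h$, and the conditional law of $Y(w)$ by $1+\theta g_w$. The likelihood ratio of the data is the polynomial

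$$\prod_i(1+\theta h(X_i))(1+\theta g_{W_i}(X_i,Y_i)).$$

Differentiating the unbiasedness relation at $\theta=0$ gives

$$\mathbb E\Big[\hat\tau\sum_i\big(h(X_i)+g_{W_i}(X_i,Y_i)\big)\Big]=\mathbb E[h(X)\tau(X)]+\sum_w(2w-1)\mathbb E[g_w(X,Y(w))Y(w)].$$

Both sides are $L^2$-continuous in $(h,g_1,g_0)$. By truncation and recentering, the equation extends to $h=\tau(x)-\tau$ and $g_w=(2w-1)(y-\mu_w(x))/e_w^*(x)$. It then reads $n\operatorname{Cov}(\hat\tau,\hat\tau^*)=nV^*$. Expanding $\mathbb E(\hat\tau-\hat\tau^*)^2$ completes the proof. ∎

### 7.2. Proof of Lemma 2

**Step 1: Unbiasedness.** Let $\varepsilon_i=Y_i-\mu_{W_i}(X_i)$. For $i\in G$,

$$\psi_i=\tau(X_i)+\frac{(2W_i-1)\varepsilon_i}{\hat e_{W_i}(X_i)}+(W_i-\hat e_1(X_i))f_G(X_i).\tag{6}$$

All terms are integrable by (4). Given $\mathcal H_G$ and the covariates and assignments of $G$, the $\varepsilon_i$, $i\in G$, are independent and centered. The last terms of (6) sum to $B_G(f_G)$, which has mean zero. Hence $\mathbb E\sum_{i\in G}\psi_i=|G|\tau$. Batch 1 contributes $n_1\tau$, because it is split equally between the arms. This proves universal unbiasedness.

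The hypothesis on $B_G$ also gives, for bounded $g$,

$$\mathbb E\Big[\sum_{i\in G}1\{W_i=w\}g(X_i)\,\Big|\,\mathcal H_G\Big]=|G|\int\hat e_wg\,dP_X.\tag{7}$$

**Step 2: The scales.** By Markov's inequality, each value computed in batch 1 is within $\lambda_w/2$ of the true standard deviation with probability at least $1-4Ak_0^{-\beta}\ge3/4$. By Hoeffding's inequality, the event

$$\mathcal E=\{\lambda_w/2\le\hat\lambda_w\le2L\lambda_w\text{ for }w=0,1\}$$

has probability at least $1-2n^{-4}$. Put $\Gamma=\sum_w\lambda_w/p_w$. On $\mathcal E$ we have $\Gamma\le C\Lambda$, and always $\Gamma\le(n+2)\Lambda$. Therefore

$$\mathbb E\Gamma^2\le C\Lambda^2.\tag{8}$$

On $\mathcal E$, the clipping interval contains the range of $\sigma_w$ and has length at most $4L^2\lambda_w$. By (4), either $m_w\ge cnp_w$, or $m_w=0$ and $np_w\le C$. In both cases, on $\mathcal E$,

$$\mathbb E\Big[\int(\bar\sigma_w-\sigma_w)^2dP_X\,\Big|\,\text{batch 1}\Big]\le CA\lambda_w^2(np_w)^{-\beta}.\tag{9}$$

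**Step 3: The propensity error.** By (6), $\sum_{i\in G}(\psi_i-\psi_i^*)=E_G+B_G(f_G)$, where

$$E_G=\sum_{i\in G}(2W_i-1)\varepsilon_i\Big(\frac1{\hat e_{W_i}(X_i)}-\frac1{e^*_{W_i}(X_i)}\Big).$$

Conditional independence and (7) give $\mathbb E[E_G^2\mid\mathcal H_G]=|G|\int F\,dP_X$, with

$$F=\frac{(\sigma_1+\sigma_0)^2(\hat e_1-e_1^*)^2}{\hat e_1\hat e_0}=\frac{(\tilde\sigma_1\sigma_0-\tilde\sigma_0\sigma_1)^2}{\tilde\sigma_1\tilde\sigma_0}\le2\sum_w\frac{(\tilde\sigma_w-\sigma_w)^2}{\hat e_w}.$$

The inequality uses $\tilde\sigma_1\sigma_0-\tilde\sigma_0\sigma_1=\tilde\sigma_0(\tilde\sigma_1-\sigma_1)-\tilde\sigma_1(\tilde\sigma_0-\sigma_0)$.

On $\mathcal E$ we have $\delta\le C\Lambda/n$. By (4), (9) and $p_w^{-1-\beta}\le p_w^{-2}$, the mean of $\int F\,dP_X$ given batch 1 is then at most $C(A\Gamma^2n^{-\beta}+\Lambda^2/n)$. Off $\mathcal E$, the first expression for $F$ is at most $Cn\Lambda^2$. Thus

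$$\mathbb EE_G^2\le CA\Lambda^2n^{1-\beta}.$$

**Step 4: Conclusion.** Given the assignments in batch 1, its terms $\psi_i-\psi_i^*$ are independent. Each has second moment at most $C\Lambda^2$, and their sum has mean zero. The sum therefore has second moment at most $Cn_1\Lambda^2$. Lemma 1, the triangle inequality in $L^2$, and $V^*\ge\Lambda^2/n$ give the result. ∎

### 7.3. Proof of Theorem 1

With $\omega_i^w=m_w/N$ and independent assignments, every term of (5) has conditional mean zero. So Lemma 2 applies. Given $\mathcal H_G$, the summands of $B_G(f_G)$ are independent. Bounding their variances by their second moments and using (7),

$$\mathbb E[B_G(f_G)^2\mid\mathcal H_G]\le|G|\int\hat e_1\hat e_0f_G^2\,dP_X\le Cn\sum_w\frac1{p_w}\int(\hat\mu_w-\mu_w)^2dP_X.$$

Given batch 1, the last integral has mean at most $CA\lambda_w^2(np_w)^{-\alpha}$. This follows from Assumption 2(b) if $m_w\ge1$, and from $|\mu_w|\le L\lambda_w$ if $m_w=0$. By (8),

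$$\mathbb EB_G(f_G)^2\le CAn^{1-\alpha}\,\mathbb E\Gamma^2\le CA\Lambda^2n^{1-\alpha}.$$

Since $n_1\le CA^{1/\beta}\log n$, the theorem follows. ∎

### 7.4. Proof of Lemma 3

The estimator below is scale equivariant, so take $\lambda_w=1$ and drop $w$. With only one observation, return zero. Otherwise use two disjoint halves, each of size $m$.

For a smoothness $q$, define a local fit as follows. Partition $[0,1]^d$ into cubes of side $h=1/\lfloor m^{1/(2q+d)}\rfloor$, and form $\varphi_Q$ with $q$ in place of $r$. Test whether $Q$ has at most $2Lmh^d$ points and

$$\sum_i\varphi_Q(X_i)\varphi_Q(X_i)^\top\succeq\frac{c_0}{2L}mh^dI.$$

If so, fit a polynomial of degree less than $q$ on $Q$ by least squares. If not, return zero on $Q$.

By (F1) and Bernstein's inequality, applied to the count and to each matrix entry, the test fails with probability at most $Ce^{-cmh^d}$. When it passes, the fit at $x$ is linear in the responses in $Q$ and reproduces polynomials. Its coefficients satisfy $|l_i(x)|\le C/(mh^d)$. Hence $\sum_i|l_i|\le C$ and $\sum_il_i^2\le C/(mh^d)$.

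Fit $\check\mu$ to the first half with $q=s$. By (F2) and the fourth moment bound,

$$\sup_x\mathbb E(\check\mu(x)-\mu(x))^4\le C\big(h^{4s}+(mh^d)^{-2}\big)\le Cm^{-4s/(2s+d)}.$$

On the second half, fit $\check v$ with $q=t$ to the responses $(Y_i-\check\mu(X_i))^2$. Given the first half and all covariates, these responses are independent. Their means are $\sigma^2(X_i)+(\check\mu-\mu)^2(X_i)$, and their variances are at most $C(1+(\check\mu-\mu)^4(X_i))$. Moreover, $\|\sigma^2\|_t\le C$, and the coefficients $l_i$ are independent of $\check\mu$. Therefore

$$\mathbb E(\check v(x)-\sigma^2(x))^2\le C\big(m^{-2t/(2t+d)}+m^{-4s/(2s+d)}\big).$$

Set $\hat\sigma=\sqrt{\max(\check v,0)}$. Since $\sigma\ge1$, we have $|\hat\sigma-\sigma|\le|\check v-\sigma^2|$. Finally, $4s/(2s+d)\ge\min(2s/d,1)\ge\rho$. ∎

### 7.5. Proof of Lemma 4

Assume $m\ge1$. There are at least $N/(4m)$ blocks, which gives the bound on the weights. Since $D$ is the average of the blocks' final measures, it suffices to analyze one block.

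Let $\nu_0$ be the initial measure and $\nu_k$ the measure after phase $k$. Let $\#Q$ count the old points and block points in $Q$. The total variation of any $\nu_j$ on $Q$ is at most $\#Q$. For $Q\in\mathcal Q_k$, this count is binomial with mean at most $3Lv_k$, and $2^{-d}v_k/m\le\operatorname{vol}(Q)\le v_k/m$. The choice of levels gives

$$v_{k-1}^4\le v_k\le2^{3d}v_{k-1}^4.\tag{10}$$

**Step 1: Symmetry.** Generate $(U_i,U_i')$ by drawing an i.i.d. pair and ordering it with an independent fair sign $\eta_i$. Let $\mathcal G$ be generated by the pairs as drawn and the other points of the block.

Clipping is odd and the partitions are nested. By induction, given $\mathcal G$, the restrictions of $\nu_0,\dots,\nu_k$ to $Q\in\mathcal Q_k$ are odd functions of the signs of those pairs that have a point in $Q$. In particular, $\mathbb E\nu_{k_*}(g)=0$ for every covariate law.

Now let $T_Q$, $Q\in\mathcal Q_k$, be real odd functions of these respective sets of signs. Expand each in products of signs, given $\mathcal G$. The constant terms vanish. Each nonempty product occurs in at most two expansions, because a pair meets at most two cubes. Parseval's identity gives

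$$\mathbb E\Big(\sum_QT_Q\Big)^2\le2\sum_Q\mathbb ET_Q^2.\tag{11}$$

**Step 2: Each phase nearly cancels the moments.** For $Q\in\mathcal Q_k$, put $S_Q^+=\nu_k(\varphi_Q)$ and, if $k\ge1$, $S_Q^-=\nu_{k-1}(\varphi_Q)$. We claim that

$$\mathbb E|S_Q^+|^2\le C\exp(-cv_k^{1/10}).\tag{12}$$

For $k=0$, this follows from $|S_Q^+|\le\#Q$ and $v_0=1$. Let $k\ge1$, and write $v=v_k$ and $b=v^{4/5}$.

Consider the $\mathcal G$-measurable event that $\#Q\le7Lv$ and that $\#Q'\le7Lv^{1/4}$ for all $Q'\in\mathcal Q_{k-1}$ inside $Q$. By (10) and Chernoff's bound, it fails with probability at most $(v+1)e^{-v^{1/4}}$.

On this event, $S_Q^-$ is a centered function of at most $7Lv$ signs. Changing one sign alters $\nu_{k-1}$ on at most two cubes $Q'$, so it moves $S_Q^-$ by at most $28Lv^{1/4}$. McDiarmid's inequality, applied to each coordinate, gives

$$\mathbb P(|S_Q^-|>b)\le(v+1)e^{-v^{1/4}}+C\exp(-cb^2/v^{3/2})\le C\exp(-cv^{1/10}).\tag{13}$$

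During phase $k$, let $S=\nu(\varphi_Q)$. For an arrival $x\in Q$, put $u=\langle S,\varphi_Q(x)\rangle$. Since $\omega^2\le\omega u$,

$$|S-\omega\varphi_Q(x)|^2\le|S|^2-\omega u.$$

So $|S|$ never increases, and the weights given in $Q$ during this phase satisfy

$$\sum\omega^2\le|S_Q^-|^2.\tag{14}$$

If $|S_Q^-|\le b$, then $|u|\le b$ throughout the phase, so $\omega u=\min(u^2,|u|)\ge u^2/b$. By (F1) and the lower bound on the density, each arrival of the phase then multiplies $|S|^2$ by at most $1-c\operatorname{vol}(Q)/b$ in conditional expectation. The length of the phase times $\operatorname{vol}(Q)$ is at least $cv^{9/10}-1$. Hence

$$\mathbb E\big[|S_Q^+|^2;\,|S_Q^-|\le b\big]\le Cb^2\exp(-cv^{1/10}).$$

On the complementary event, use $|S_Q^+|\le\#Q$, the bound $\mathbb E(\#Q)^4\le Cv^4$, the Cauchy–Schwarz inequality and (13). Absorbing powers of $v$ into the exponential proves (12).

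**Step 3: Summing over the levels.** Assume $\|g\|_r\le1$, and let $g_k$ be the piecewise Taylor polynomial of $g$ on $\mathcal Q_k$. By (F2), $|g-g_k|\le C(v_k/m)^{\rho/2}$. Telescoping $\nu_k(g-g_k)$ gives

$$\nu_{k_*}(g)=\nu_0(g-g_0)+\nu_{k_*}(g_{k_*})+\sum_{k=1}^{k_*}\sum_{Q\in\mathcal Q_k}T_Q,$$

where

$$T_Q=\int_Q(g-g_k)\,d(\nu_k-\nu_{k-1})+\int_Q(g_{k-1}-g_k)\,d\nu_{k-1}.$$

The term $\nu_0(g-g_0)$ is a sum of $m$ independent centered variables and has second moment at most $Cm^{1-\rho}$. The partition $\mathcal Q_{k_*}$ has one cube, so (F1) and (12) give $\mathbb E\nu_{k_*}(g_{k_*})^2\le C$.

Let $n_Q$ be the number of phase-$k$ arrivals in $Q$. It is independent of $\nu_{k-1}$ and has mean at most $Lv_k$. By (F1), $|S_Q^-|\le C\sum_{Q'}|S_{Q'}^+|$, where the sum runs over the at most $v_k$ cubes of $\mathcal Q_{k-1}$ inside $Q$. By (14) and (F1),

$$|T_Q|\le C(v_k/m)^{\rho/2}(1+\sqrt{n_Q})\sum_{Q'}|S_{Q'}^+|.$$

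Now (12) and (10) imply

$$\mathbb ET_Q^2\le Cm^{-\rho}v_k^{4}\exp(-cv_{k-1}^{1/10})\le Cm^{-\rho}.$$

There are at most $2^dm/v_k$ cubes in $\mathcal Q_k$. By (11), level $k$ contributes at most $C(m^{1-\rho}/v_k)^{1/2}$ in $L^2$ norm. Since $v_k\ge2^k$, summing over $k$ completes the proof. ∎

### 7.6. Proof of Lemma 5

The inputs to layer $\ell$ depend only on the randomness of the earlier layers. Condition on that randomness for the whole stream. The set $I_\ell$ of subjects who reach layer $\ell$ and their step sizes are then fixed.

Each update is a Metropolis step with a symmetric proposal, so $z_\ell$ remains standard Gaussian. Let $\gamma$ be its density and put $y=\Delta\Phi_\ell(i)$. Since $|\Phi_\ell(i)|\le1$, we have $|y|\le1/2$. Given the sign of $\Delta$, the acceptance probability is

$$\int\min\{\gamma(z),\gamma(z+y)\}\,dz=\mathbb P\big(|N(0,1)|\ge|y|/2\big)\ge\tfrac12.$$

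It is the same for both signs. Hence the realized change $\Delta_{i\ell}$ in subject $i$'s value has conditional mean zero.

At least one sign moves $q$ to $\{0,1\}$, so the subject stops with conditional probability at least $1/4$. This proves the claim about visits and gives $\mathbb E|I_\ell|\le N_\ell$. Each subject's value is a bounded martingale in $\ell$, so $\mathbb EW_i=\pi_i$.

Assume $\|g\|_r\le1$. We construct $\theta$ with $\langle\theta,\Phi_\ell(i)\rangle=g(x_i)$ for all $i\in I_\ell$. If $N_\ell\ge1$, let $g_j$ be the piecewise Taylor polynomial at side $2^{-j}$, with $g_{-1}=0$. Represent $g_j-g_{j-1}$ by the level-$j$ coordinates, and represent $g(x_i)-g_{J_\ell}(x_i)$ by the coordinate $\mathbf e_i$. By (F1) and (F2),

$$|\theta|^2\le C\Big(\sum_{j\le J_\ell}2^{j(d-2r)}2^{\kappa(J_\ell-j)}+|I_\ell|2^{-2rJ_\ell}\Big)\le C\big(N_\ell^{1-\rho}+|I_\ell|N_\ell^{-\rho}\big).$$

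If $N_\ell<1$, we can take $|\theta|^2\le|I_\ell|$. In both cases, $\mathbb E|\theta|^2\le CN_\ell^{1-\rho}$.

The vector $\theta$ is fixed by the conditioning, and

$$\sum_i\Delta_{i\ell}\,g(x_i)=\langle\theta,z_\ell^{\rm final}-z_\ell^{\rm initial}\rangle.$$

Both states are standard Gaussian, so this sum has conditional second moment at most $4|\theta|^2$. These sums are martingale differences in $\ell$. Their total, $\sum_i(W_i-\pi_i)g(x_i)$, therefore has second moment at most $C\sum_\ell N_\ell^{1-\rho}\le CN^{1-\rho}$. ∎

### 7.7. Proof of Theorem 2 and Corollary 1

The projected $\bar\sigma_w$ still takes values in the clipping interval, so (4) holds. On $\mathcal E$, the true $\sigma_w$ belongs to the convex set. Projection does not increase the $L^2(dx)$ error, and the density lies in $[1/L,L]$, so (9) holds with exponent $\rho$. The proof of Lemma 2 uses no other bounds on $\bar\sigma_w$.

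Given $\mathcal H_G$, the covariates in $G$ are i.i.d., so Lemma 4 applies to $D_1$ and $D_0$. Its bound on the weights ensures $\pi_i\in[0,1]$. Given also these covariates, the $\pi_i$ are fixed, so Lemma 5 applies. Every term in (5) has conditional mean zero under every $P$. Hence Lemma 2 applies, and $\hat\tau$ is universally unbiased.

The functions $\tilde\sigma_w/(\hat\lambda_w+\delta)$ and $(\tilde\sigma_1+\tilde\sigma_0)/(\hat\lambda_1+\hat\lambda_0+2\delta)$ are at least $1/(2L)$ and have $t$-Hölder norm at most $2L$. The product and reciprocal rules for Hölder norms give $\|\hat e_w\|_r\le C$ and $\|1/\hat e_w\|_r\le C/p_w$.

Since $r\le s$, the functions $f_G$, $\hat e_0f_G$ and $\hat e_1f_G$ have $r$-Hölder norm at most $C\Gamma$. They are also $\mathcal H_G$-measurable. By (5), Lemmas 4 and 5, and (8),

$$\mathbb EB_G(f_G)^2\le Cn^{1-\rho}\,\mathbb E\Gamma^2\le C\Lambda^2n^{1-\rho}.$$

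Here $n_1\le C\log n$ and $\rho<1$, so Lemma 2 gives $R_n\le Cn^{-\rho}$.

For the corollary, Lemma 1 shows that $(\hat\tau-\hat\tau^*)/\sqrt{V^*}\to0$ in $L^2$. The martingale differences $(\psi_i^*-\tau)/\sqrt{nV^*}$ have conditional variance one and fourth moment at most $C$. The martingale central limit theorem (Brown 1971), in its triangular array form, therefore applies to $\hat\tau^*$. ∎

### 7.8. Proof of Theorem 3

Take $X$ uniform, Gaussian outcomes and $\lambda_1=\lambda_0=1$. Fix a smooth function $0\le\chi\le1$, supported inside the unit cube and equal to $1$ on the central cube of side $1/2$. Partition $[0,1]^d$ into cubes of side $h$, and let $\chi_Q$ be $\chi$ rescaled to $Q$. For signs $\eta=(\eta_Q)$, put $u_\eta=a\sum_Q\eta_Q\chi_Q$.

Let $\mu_1^\circ,\mu_0^\circ$ be fixed functions with a constant difference. For a small constant $\epsilon$, consider two families.

- **Family M:** $h^{-1}=\lceil(2n)^{1/d}\rceil$, $a=\epsilon h^s$, $\mu_w=\mu_w^\circ+u_\eta$ and $\sigma_w=2$.
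- **Family V:** $h^{-1}=\lceil n^{1/(2t+d)}\rceil$, $a=\epsilon h^t$, $\mu_w=\mu_w^\circ$ and $\sigma_w=2+(2w-1)u_\eta$.

For small $\epsilon$, we have $\|u_\eta\|_s\le1/2$ in family M and $\|u_\eta\|_t\le1/2$ in family V. In both, $\sigma_1+\sigma_0=4$ and $\tau(x)$ is constant. Hence

$$V^*=\frac{16}n,\qquad\hat\tau^*=\tau+\frac{4Z}n,\qquad Z=\sum_i(2W_i-1)\xi_i,\qquad \xi_i=\frac{Y_i-\mu_{W_i}(X_i)}{\sigma_{W_i}(X_i)}.$$

Given all covariates, the past and $W_i$, the variable $\xi_i$ is standard normal. So $Z\sim N(0,n)$.

**Step 1: The oracle statistic is hard to predict.** Let the signs in a set $\mathcal A$ of cubes be independent and fair, and fix the other signs. We claim that in either family, every estimator satisfies

$$\mathbb E(\hat\tau-\hat\tau^*)^2\ge c|\mathcal A|h^da^2/n.\tag{15}$$

The assignment rule does not involve $\eta$, so the likelihood is a product over cubes. The signs are therefore independent given the data. Also, $\hat\tau^*-\tau$ is a sum of one term per cube, each involving only that cube's sign. The left side of (15) is thus at least the sum of the expected posterior variances of these terms.

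Fix $Q\in\mathcal A$ and all the other signs. Let $P_\pm$ be the laws of the data for $\eta_Q=\pm1$, with densities $p_\pm$. Let $\Delta_Q$ be the difference between the two values of $\hat\tau^*$ on the same data. For any $y>0$, the expected posterior variance for $Q$ is

$$\int\frac{p_+p_-}{2(p_++p_-)}\Delta_Q^2\ \ge\ \frac14\int\min(p_+,p_-)\Delta_Q^2\ \ge\ \frac y4\big(P_+(\Delta_Q^2\ge y)-\operatorname{TV}(P_+,P_-)\big).\tag{16}$$

Each observation in $Q$ contributes at most $Ca^2$ to the Kullback–Leibler divergence, whichever arm it receives. The total is at most $Ca^2nh^d\le C\epsilon^2$. By Pinsker's inequality, $\operatorname{TV}(P_+,P_-)\le C\epsilon$. It remains to show that

$$P_+(\Delta_Q^2\ge c_1a^2h^d/n)\ge c_1\tag{17}$$

for some $c_1>0$ depending only on $d$.

In family M, $2^{-d-1}\le nh^d\le1/2$. With probability $n2^{-d}h^d(1-h^d)^{n-1}\ge4^{-d-1}$, exactly one covariate falls in $Q$ and it lies in the central cube. Then $|\Delta_Q|=4a/n$ whatever the assignment, which gives (17).

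In family V, let $\sigma_w^-$ be the standard deviations under $\eta_Q=-1$. Under $P_+$,

$$|\Delta_Q|=\frac{8a}{n}|H_Q|,\qquad H_Q=\sum_i\frac{\chi_Q(X_i)}{\sigma^-_{W_i}(X_i)}\,\xi_i.$$

The coefficient of $\xi_i$ is determined before $\xi_i$ is drawn and lies between $\chi_Q(X_i)/3$ and $\chi_Q(X_i)$. Hence $\mathbb EH_Q^2\ge2^{-d}nh^d/9$. Given all covariates, $H_Q$ is sub-Gaussian with variance proxy the number of covariates in $Q$. Since $nh^d\ge2^{-d}$, this gives $\mathbb EH_Q^4\le C(nh^d)^2$, with $C$ depending only on $d$. The Paley–Zygmund inequality gives (17).

Now fix $\epsilon$ so small that $\operatorname{TV}(P_+,P_-)\le c_1/2$. Then (16) and (17) prove (15).

**Step 2: Unbiased estimators.** Take $\mu_w^\circ=0$, and let $\mathcal A$ contain all cubes. We may assume that $\hat\tau$ has finite variance for every $\eta$.

For fixed $\eta$, shift the means to $\mu_w+(2w-1)\theta\sigma_w$. Because $\sigma_w$ is infinitely differentiable, the shifted law is in $\mathcal P$ for all small $\theta$. Its treatment effect is $4\theta$, and its likelihood ratio is $\exp(\theta Z-n\theta^2/2)$. This ratio has derivative $Z$ in $L^2$ at zero, so unbiasedness gives $\mathbb E[\hat\tau Z]=4$. Consequently,

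$$\operatorname{Var}(\hat\tau)-V^*=\mathbb E(\hat\tau-\hat\tau^*)^2.$$

Averaging over $\eta$ and using (15) gives $\sup_{\mathcal P}R_n\ge ca^2$. This has order $n^{-2s/d}$ in family M and $n^{-2t/(2t+d)}$ in family V, which proves (i).

**Step 3: Arbitrary estimators.** If $\rho=2s/d$, use the $h$, $a$ and $\sigma_w$ of family M, and put $b=1$. Otherwise use those of family V, and put $b=\min(1,h^{s-t})$.

Draw fair signs $\eta$. Independently, draw $\theta$ from the density $q(\theta)=b^{-1}\cos^2(\pi\theta/(2b))$ on $[-b,b]$. Its Fisher information is $I_q=\pi^2/b^2$. Set

$$\mu_w=(2w-1)\theta\sigma_w+\begin{cases}u_\eta&\text{in case M},\\ \sum_Q\zeta_Q\chi_Q&\text{in case V},\end{cases}$$

where the $\zeta_Q$ are further independent variables, uniform on $[-2ab,2ab]$. In case V, this can be rewritten as

$$\mu_w=2(2w-1)\theta+\sum_Q\zeta_Q'\chi_Q,\qquad\zeta_Q'=\zeta_Q+\theta a\eta_Q.$$

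Since $ab\le\epsilon h^s$, all these laws lie in $\mathcal P$ for small $\epsilon$. They have $\tau=4\theta$ and $V^*=16/n$.

In case M, condition on $\theta$ and apply (15). In case V, condition on $\theta$, on all the $\zeta_Q'$, and on the signs outside $\mathcal A=\{Q:|\zeta'_Q|\le ab\}$. This fixes the means. On $[-ab,ab]$, the density of $\zeta_Q'$ equals $1/(4ab)$ for either sign. So the signs in $\mathcal A$ remain independent and fair, and each cube belongs to $\mathcal A$ with probability $1/2$. In both cases, (15) gives

$$\mathbb E(\hat\tau-\hat\tau^*)^2\ge ca^2/n$$

under the full prior.

We now follow the proof of the van Trees inequality (Gill and Levit 1995), keeping its remainder. We may assume $|\hat\tau|\le4$, since clipping does not increase the risk. The joint score for $\theta$ is $\tilde Z=Z+q'(\theta)/q(\theta)$. It satisfies $\mathbb E\tilde Z^2=n+I_q$, and integration by parts gives $\mathbb E[(\hat\tau-\tau)\tilde Z]=4$. Therefore

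$$\mathbb E(\hat\tau-\tau)^2-\frac{16}n=\mathbb E\Big(\hat\tau-\hat\tau^*-\frac{4q'(\theta)}{nq(\theta)}\Big)^2-\frac{16I_q}{n^2}\ \ge\ \frac12\mathbb E(\hat\tau-\hat\tau^*)^2-\frac{32I_q}{n^2}.$$

It follows that $\sup_{\mathcal P}R_n\ge ca^2-C/(nb^2)$.

In case M, $na^2b^2\to\infty$ because $2s/d=\rho<1$. In case V, $na^2b^2=\epsilon^2nh^{2\max(s,t)}\to\infty$ because $s<t+d/2$. The negative term is thus negligible for large $n$. In both cases $a^2$ has order $n^{-\rho}$, which proves (ii). ∎
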